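\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\pk}{\mathsf{p}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\unsat}{\mathrm{unsat}}

\title{\bf On the Intractability of the Witsenhausen Problem\\ with Gaussian State and Nearly Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the scalar, real-valued Witsenhausen problem in which the initial state is Gaussian and the observation noise is a standard Gaussian plus an independent integer-valued outlier. When the parameters and the finitely supported outlier distribution are written in binary using $L$ bits, we prove that approximating the optimal cost within a factor $L^c$ is NEXP-complete, for some constant $c>0$. This holds even if the outlier has an exponentially small second moment. We obtain a lower bound of $2^{L^c}$ on deterministic running time that rests on no complexity assumption. Allowing outliers of unbounded support, we also construct one fixed noise distribution, as close as desired to the standard Gaussian in relative entropy, for which the same running-time bound holds when the only inputs are the two parameters of Witsenhausen's original problem. In contrast, a constant-factor approximation is known for exactly Gaussian noise.
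\end{abstract}

\section{Introduction}

In Witsenhausen's counterexample \cite{wit}, two agents act one after the other on a scalar linear system with a quadratic cost, and the second agent sees only a noisy version of the state left by the first. The initial state and the noise are Gaussian, and yet nonlinear strategies can outperform all linear ones. The problem has just two parameters: the standard deviation $\sigma$ of the initial state and the weight $K$ of the second-stage cost.

Papadimitriou and Tsitsiklis \cite{pt} proposed to explain its difficulty through computational complexity, and proved that a discrete analogue is NP-complete. Olshevsky \cite{ols}, whose paper is the point of departure for ours, showed that the discrete problem with $n$ initial states and at most $n^2$ noise values is NP-hard to approximate within a factor $n^{2-\epsilon}$. He also noted that such results say nothing about the original counterexample. In them the controls are integers, both distributions are far from Gaussian, and both distributions are designed afresh for every instance.

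The Gaussian problem itself has turned out to be fairly approachable. Grover, Park and Sahai \cite{gps} showed that linear strategies and uniform quantizers together come within a constant factor of the optimum for all $\sigma$ and $K$. At the usual benchmark parameters, the optimal cost was recently determined to within $0.01\%$ \cite{quartz}, even though a nonlinear optimal first controller has no closed form \cite{et}. One could therefore suspect that the known hardness is an artifact of the discrete model, and that it disappears near the problem Witsenhausen posed.

We show that near this problem the hardness is in fact much more severe. We keep the real-valued controls and the Gaussian initial state, and we only add a rare outlier to the Gaussian noise. For inputs of $L$ bits, approximating the optimal cost within a factor $L^c$ is then complete for nondeterministic exponential time (NEXP). In particular, it cannot be done in polynomial time, \emph{whether or not} P equals NP. The outlier can have an exponentially small second moment. Alternatively, $K$ can be fixed, for instance at the benchmark value $25$, and the outlier can have an exponentially small first absolute moment.

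We then remove the distributions from the input altogether. We construct a single, efficiently computable noise distribution, as close as desired to the Gaussian in relative entropy, whose optimal cost as a function of $\sigma$ and $K$ cannot be approximated within a factor $L^c$ in time $2^{L^c}$. For this two-parameter problem, no efficiently evaluable formula gives even the order of magnitude of the optimal cost.

These lower bounds do not apply to exactly Gaussian noise. They use the binary encoding of the input, since $\sigma$ and the outliers are exponentially large in our instances, and we make no attempt to optimize $c$. A power of $L$ is, however, the correct scale: for $\sigma,K\ge1$ and a finitely supported outlier, we show that a suitable uniform quantizer is within a factor $O(L^7)$ of optimal.

The main obstacle is that a wide Gaussian offers no place to store a combinatorial instance. In \cite{ols}, the vertices of a graph are stored in the support of the initial state, and its edges are stored in the noise. Here the noise must do both jobs, although it can only penalize \emph{differences} between the points that the first agent uses. We design these differences so that the first agent must itself lay out copies of a Sidon set along the line and write a probabilistically checkable proof on them. Since each difference acts at exponentially many locations, this proof can be exponentially long.

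Several ingredients come from earlier work. The use of Sidon sets to control collisions is from \cite{pt,ols}, and related embeddings give NP-hardness for circulant graphs \cite{cgv}. We use the verifier of Babai, Fortnow and Lund \cite{bfl} and Dinur's gap amplification \cite{dinur}, which we carry out periodically. Periodic descriptions are known to raise complexity \cite{mhsr}. Gottesman and Irani \cite{gi} proved NEXP-hardness of a fixed tiling problem whose only input is its size, which is the model for our two-parameter result; see \cite{ai} for additive inapproximability in that setting. Decentralized Markov decision processes are also NEXP-complete \cite{bgiz}, but that result needs a growing horizon and general dynamics. To our knowledge, no unconditional superpolynomial lower bound was known for the scalar Witsenhausen problem.

Section \ref{sec:background} defines the problem and states the results. Section \ref{sec:hard} proves NEXP-hardness, Section \ref{sec:fixed} constructs the fixed noise distribution, and Section \ref{sec:upper} proves the upper bounds.

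\section{Background}\label{sec:background}

The first agent observes $X_0$ and moves the state to $T(X_0)$. The second agent observes $T(X_0)+Z$ and tries to bring the state to zero. In the notation of \cite{ols}, a strategy is a pair of Borel maps $T,\delta:\R\to\R$, and its cost is
\[
\Phi(T,\delta)=E\Big[(T(X_0)-X_0)^2+K\big(T(X_0)+\delta(T(X_0)+Z)\big)^2\Big].
\]

\begin{definition}\label{def:problem}
Let $\sigma,K$ be positive integers and let $S$ be an integer-valued random variable, the outlier. Take $X_0\sim N(0,\sigma^2)$ and $Z=W+S$, where $W\sim N(0,1)$ and $X_0,W,S$ are independent. The infimum of $\Phi$ over all strategies is denoted by $\Phi^*=\Phi^*(\sigma,K,S)$.

An instance is such a triple in which $S$ has finite support and rational probabilities. Its length $L$ is the number of bits used to write $\sigma$, $K$, and the list of values and probabilities of $S$ in binary.
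\end{definition}

Witsenhausen's problem is the case $S=0$, with $K$ the reciprocal of his first-stage weight. The quantity $E[S^2]$ bounds the distance from $Z$ to $W$ in total variation, in squared Wasserstein distance and, by convexity, in relative entropy. The total variation distance is also at most $E|S|$.

Algorithms are deterministic Turing machines unless we say otherwise. An algorithm approximates $\Phi^*$ within a factor $\kappa$ if it returns a number in $[\Phi^*,\kappa\Phi^*]$. The classes EXP and NEXP consist of the languages decidable in deterministic and nondeterministic time $2^{\poly(m)}$ on inputs of length $m$. The time hierarchy theorems give $\mathrm{P}\ne\mathrm{EXP}$ and $\mathrm{NP}\ne\mathrm{NEXP}$ \cite{ab}. Our main result is the following.

\begin{theorem}\label{thm:hard}
There is a constant $c>0$ such that it is NEXP-hard, given an instance and a positive integer $\phi$, to distinguish
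\[
\Phi^*\le\phi\qquad\text{from}\qquad\Phi^*>L^c\phi .
\]
This remains true under either one of the following restrictions:
\begin{enumerate}
\item[(a)] $E[S^2]\le 2^{-L^c}$;
\item[(b)] $K$ equals any positive integer fixed in advance, and $E|S|\le 2^{-L^c}$.
\end{enumerate}
Under either restriction, every algorithm that approximates $\Phi^*$ within a factor $L^c$ takes more than $2^{L^c}$ steps on infinitely many instances.
\end{theorem}

In the next theorem the noise is not part of the input.

\begin{theorem}\label{thm:fixed}
There is a constant $c>0$ such that for every $\eta>0$ there is an integer-valued random variable $S$, with unbounded support, that has the following properties.
\begin{enumerate}
\item[(a)] $E[S^2]\le\eta$, all moments of $S$ are finite, and $\Pr(S=s)$ can be computed to within $2^{-p}$ in time polynomial in $p$ and the bit length of $s$.
\item[(b)] Every algorithm that takes a pair $(\sigma,K)$ of total bit length $L$ and approximates $\Phi^*(\sigma,K,S)$ within a factor $L^c$ takes more than $2^{L^c}$ steps on infinitely many pairs.
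\end{enumerate}
\end{theorem}

The closeness to the Gaussian in these theorems cannot be strengthened to a ratio of densities bounded above and below by positive constants. Such a perturbation changes the cost of every strategy by at most a constant factor, so the guarantee of \cite{gps} would carry over.

We complement the lower bounds with two upper bounds. The second shows that the problem in Theorem \ref{thm:hard} is NEXP-complete.

\begin{theorem}\label{thm:upper}
For instances as in Definition \ref{def:problem}:
\begin{enumerate}
\item[(a)] One can compute in polynomial time an integer $q$ such that rounding $X_0$ to the nearest multiple of $q$, followed by nearest-neighbor decoding, has cost $O(L^7)\,\Phi^*$.
\item[(b)] Given also rationals $\phi<\phi'$, distinguishing $\Phi^*\le\phi$ from $\Phi^*\ge\phi'$ is in NEXP.
\end{enumerate}
\end{theorem}

NP-hardness leaves open that good strategies are easy to write down and check, and merely hard to find. Theorem \ref{thm:hard} excludes this too, and so limits any search over a parametrized family of strategies.

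\begin{corollary}
Fix a way of describing strategies by strings, such that the cost of a described strategy can be approximated within a factor $2$ in time polynomial in $L$ and the length of the string. Then, with $c$ as in Theorem \ref{thm:hard}, it is not true that every sufficiently long instance has a strategy of cost at most $L^c\Phi^*/2$ with a description of length $\poly(L)$. If the evaluation takes exponential time, the same conclusion holds unless $\mathrm{EXP}=\mathrm{NEXP}$.
\end{corollary}

\begin{proof}
Otherwise we could solve the problem in Theorem \ref{thm:hard} by asking whether some short description has estimated cost at most $L^c\phi$. This question is in NP in the first case and in EXP in the second.
\end{proof}

\section{Proof of Theorem \ref{thm:hard}}\label{sec:hard}

We first relate the Witsenhausen problem to a question about sets of integers with forbidden differences, and then prove that this question is hard. For a given $\delta$, define the \emph{risk} of a point $v$ by $R(v)=E[(v+\delta(v+Z))^2]$. Then
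\begin{equation}\label{eq:psi}
\Phi(T,\delta)=E[\psi(X_0)],\qquad\text{where }\ \psi(x)=(T(x)-x)^2+K R(T(x)).
\end{equation}
Our first lemma says that two points which can be confused cannot both have a small risk. Two-point bounds of this kind go back to \cite{wit}; see \cite{quartz} for refined versions.

\begin{lemma}\label{lem:two}
Let $\delta$ be arbitrary and let $v,v'\in\R$.
\begin{enumerate}
\item[(a)] If $|v-v'|\le3$, then $R(v)+R(v')\ge (v-v')^2/16$.
\item[(b)] If $S$ takes each of the values $s,s'$ with probability at least $\rho$, and $|v+s-v'-s'|\le1/2$, then $R(v)+R(v')\ge0.4\,\rho\,(v-v')^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p_Z$ be the density of $Z$. Since $(v+u)^2+(v'+u)^2\ge(v-v')^2/2$ for all $u$,
\[
R(v)+R(v')\ge\frac{(v-v')^2}{2}\int\min\{p_Z(y-v),\,p_Z(y-v')\}\,dy .
\]
The minimum of two unit-variance Gaussian densities whose means are $a$ apart has integral $\Pr(|W|\ge a/2)$. In (a), we pair the mixture components having the same value of $S$, and find that the integral is at least $\Pr(|W|\ge3/2)>1/8$. In (b), we keep only the components $s$ and $s'$, and find that it is at least $\rho\Pr(|W|\ge1/4)>0.8\rho$.
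\end{proof}

Conversely, points that cannot be confused can all be given a small risk. We write $E[U;\mathcal A]$ for the expectation of $U$ times the indicator of the event $\mathcal A$.

\begin{lemma}\label{lem:decode}
Let $B,t\ge1$, let $F\subseteq[-2B,2B]$ be a set of integers containing $0$, and let $\mathcal C\subseteq\Z$. Suppose the sets $v+F$, $v\in\mathcal C$, are at distance at least $2t$ from one another. Let $\delta(y)=-\hat v$, where $(\hat v,\hat f)\in\mathcal C\times F$ minimizes $|y-\hat v-\hat f|$, with ties broken by a fixed rule. Then for all $v\in\mathcal C$,
\[
R(v)\le200B^2\big(e^{-t^2/4}+E[S^2;S\notin F]\big).
\]
\end{lemma}

\begin{proof}
Let $y=v+Z$. Since $(v,0)$ is a candidate, $|y-\hat v-\hat f|\le|Z|$, and hence $|\hat v-v|\le2|Z|+2B$. If $S\in F$ and $|W|<t$, then $\hat v=v$.

If $S\in F$ and $|W|\ge t$, the error is at most $2|W|+6B\le8B|W|$. This case contributes at most
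\[
64B^2e^{-t^2/4}E[W^2e^{W^2/4}]=128\sqrt2\,B^2e^{-t^2/4}.
\]
If $S\notin F$, then $|S|\ge1$ and the squared error is at most $12(W^2+S^2+B^2)$. This case contributes at most $36B^2E[S^2;S\notin F]$.
\end{proof}

The combinatorial question is a gap version of Motzkin's problem on sets with missing differences \cite{cg}. We write $\Z_Q$ for the integers modulo $Q$.

\begin{definition}\label{def:system}
A difference system consists of positive integers $Q,\Delta,\Gamma$ and an explicitly listed set $D\subseteq\Z_Q\setminus\{0\}$ with $D=-D$. A subset of $\Z$ or of $\Z_Q$ avoids $D$ if no difference of two of its elements lies in $D$ modulo $Q$. The system is
\begin{itemize}
\item dense if some $A\subseteq\Z$ avoids $D$ and meets every set of $\Delta$ consecutive integers;
\item sparse if every subset of $\Z_Q$ that avoids $D$ has at most $Q/(\Gamma\Delta)$ elements.
\end{itemize}
\end{definition}

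We turn a difference system into a Witsenhausen problem as follows.

\begin{definition}\label{def:reduc}
Given a difference system and a positive integer $t$, put $k=\Gamma\Delta$. Let $d_1,\dots,d_r$, with $r=k|D|$, be the integers in $(0,kQ)$ that lie in $D$ modulo $Q$. Set
\[
w=2t(r+1),\qquad\Lambda=5w,\qquad\sigma=\Lambda kQ/2,\qquad\phi=\Lambda^2\Delta^2,
\]
\[
F=\{-2w,\dots,2w\}\cup\{\Lambda d_i+2ti:\ 1\le i\le r\}.
\]
We call a pair $(K,S)$ admissible if
\begin{align}
&KQ^2\Pr(S=s)\ge20k^2\quad\text{for all }s\in F,\label{eq:A1}\\
&K\sigma^2\big(e^{-t^2/4}+E[S^2;S\notin F]\big)\le1/200.\label{eq:A2}
\end{align}
\end{definition}

Note that $F\subseteq[-2\sigma,2\sigma]$. The $i$th large outlier, together with the interval of small ones, confuses points at distance about $\Lambda d_i$. The shifts $2ti$ prevent two large outliers from causing unintended collisions. The next two lemmas make this precise.

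\begin{lemma}\label{lem:yes}
If the system is dense and $(K,S)$ is admissible, then $\Phi^*\le\phi$.
\end{lemma}

\begin{proof}
Let $A$ be as in Definition \ref{def:system}, and let $T$ round to the nearest point of $\mathcal C=\Lambda A$. Then $|T(x)-x|\le\Lambda\Delta/2$ for all $x$.

Every element of $F$ has the form $\Lambda d+u$, where either $d=0$ and $|u|\le2w$, or $d=d_i$ and $u=2ti<w$. Take distinct $a,a'\in A$ and consider the points $\Lambda(a+d)+u$ and $\Lambda(a'+d')+u'$. If $a+d\ne a'+d'$, their distance is at least $5w-4w\ge2t$. If $a+d=a'+d'$, then $d\ne d'$, and neither is zero because $A$ avoids $D$. Thus $u$ and $u'$ are distinct multiples of $2t$, and the distance is again at least $2t$.

Lemma \ref{lem:decode} with $B=\sigma$, together with (\ref{eq:A2}), gives a $\delta$ with $KR(v)\le1$ on $\mathcal C$. Hence $\Phi^*\le\phi/4+1\le\phi$.
\end{proof}

\begin{lemma}\label{lem:no}
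If the system is sparse, $\Gamma\ge80$ and $(K,S)$ is admissible, then $\Phi^*\ge\Gamma^2\phi/(2\cdot10^5)$.
\end{lemma}

\begin{proof}
Fix any strategy, and call $v\in\R$ \emph{cheap} if $KR(v)<\Lambda^2k^2$. Partition $[-\sigma,\sigma)$ into the intervals
\[
I_{a,j}=-\sigma+\Lambda a+jw+[0,w),\qquad0\le a<kQ,\quad0\le j<5.
\]
Let $A_j$ be the set of $a$ for which $I_{a,j}$ contains a cheap point.

We claim that there are no $a,a'\in A_j$ with $a'-a=d_i\ge Q$. Otherwise there are cheap points $v,v'$ with $v'-v=\Lambda d_i+\xi$ and $|\xi|<w$. In particular $v'-v\ge\Lambda Q/2$. Let $s=\Lambda d_i+2ti$, and let $s'$ be an integer nearest to $2ti-\xi$. Both lie in $F$, and $|v+s-v'-s'|\le1/2$. Lemma \ref{lem:two}(b) and (\ref{eq:A1}) give
\[
KR(v)+KR(v')\ge0.4\cdot\frac{20k^2}{Q^2}\cdot\frac{\Lambda^2Q^2}{4}=2\Lambda^2k^2,
\]
which is impossible for two cheap points.

Consider the residues modulo $Q$ that have at least three representatives in $A_j$. Given two such residues and a representative of the first, some representative of the second is at distance at least $Q$ from it. By the claim, these residues avoid $D$, so there are at most $Q/k$ of them. Each has at most $k$ representatives, and therefore $|A_j|\le Q+2Q$. Thus at most $15Q$ of the intervals contain a cheap point.

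Put $b=\Lambda k/200\le\sigma/2$. The density of $X_0$ is at most $0.4/\sigma$, so the probability that $X_0$ is within $b$ of one of these intervals is at most
\[
15Q(w+2b)\,\frac{0.4}{\sigma}=\frac{2.4}{k}+0.12\le0.15 .
\]
Since $\Pr(|X_0|<\sigma/2)>0.38$, with probability at least $1/5$ there is no cheap point within $b$ of $X_0$. In that event $\psi(X_0)\ge b^2$, whether or not $T(X_0)$ is cheap. By (\ref{eq:psi}), the cost is at least $b^2/5=\Gamma^2\phi/(2\cdot10^5)$.
\end{proof}

It remains to show that dense systems are hard to tell from sparse ones. Fix a language $\cL\in\mathrm{NEXP}$ and let $\omega$ be an input of length $m$. We pass through graphs that are exponentially large but have short periodic descriptions.

\begin{definition}
Let $N=2^n$. A periodic graph has vertex set $\Z_N\times V$, where $V$ is a finite set of vertex types, and is described by a list of edge types $(u,v,s)\in V\times V\times\Z_N$. Each edge type stands for the $N$ edges joining $(g,u)$ to $(g+s,v)$, $g\in\Z_N$. Loops and repetitions are allowed. The size of the graph is the length of the list.

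In a periodic constraint graph over an alphabet $\Sigma$, each edge type also carries a set of permitted pairs in $\Sigma^2$. We write $\unsat(G)$ for the least fraction of edges violated by an assignment of letters to the vertices. The assignment is not required to be periodic.
\end{definition}

We start with an inverse-polynomial gap. Routing networks are a familiar device in proof checking \cite{ps}, and our test of sortedness is in the spirit of \cite{ergun}.

\begin{lemma}\label{lem:start}
From $\omega$ one can compute in polynomial time a periodic constraint graph $G$ over $\{0,1\}^3$, with $n\ge m$, such that $\unsat(G)=0$ if $\omega\in\cL$ and $\unsat(G)\ge1/\poly(m)$ otherwise.
\end{lemma}

\begin{proof}
By \cite{bfl} (see also \cite[Chapter 11]{ab}), $\cL$ has a polynomial-time verifier that draws a random string $z$, computes from it $q$ positions in an exponentially long proof, reads the bits there, and accepts or rejects. If $\omega\in\cL$, some proof is always accepted. Otherwise every proof is rejected for at least half of the strings $z$. We may assume that $q$ is a power of two and that $z$ has at least $m$ bits. Let $N=2^n$ be $q$ times the number of random strings, and regard $z$ as an integer in $[0,N/q)$.

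We also use Bene\v{s}'s theorem \cite{benes}. Let $(i_1,\dots,i_{2n-1})=(0,1,\dots,n-1,\dots,1,0)$. Then every permutation of $\{0,\dots,N-1\}$ is a composition of $2n-1$ stages, where stage $j$ swaps some of the pairs $\{x,x\oplus2^{i_j}\}$. Here $\oplus$ is bitwise addition modulo two.

A \emph{packet} is a pair consisting of a proof position and a bit. Write $\pk\preceq\pk'$ if $\pk=\pk'$ or the position of $\pk$ is strictly smaller than that of $\pk'$. This relation is transitive, and two comparable packets never give different bits to the same position.

Each \emph{site} $g\in\Z_N$ holds a label, consisting of an address $a(g)\in\{0,\dots,N-1\}$ and packets $\pk_0(g),\dots,\pk_{2n-1}(g)$. With $x=a(g)$, the test at $g$ checks the following.
\begin{enumerate}
\item[(i)] $a(g+2^i)\equiv x+2^i\pmod N$ for $0\le i<n$.
\item[(ii)] If $x=zq$, then $\pk_0(g),\dots,\pk_0(g+q-1)$ contain the positions queried on $z$, with bits that make the verifier accept.
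\item[(iii)] For each $j$, with $g'=g+(x\oplus2^{i_j})-x$, the packets $\pk_j(g),\pk_j(g')$ equal $\pk_{j-1}(g),\pk_{j-1}(g')$ in some order.
\item[(iv)] $\pk_{2n-1}(g)\preceq\pk_{2n-1}(g+2^i)$ whenever $x+2^i<N$.
\end{enumerate}
If $\omega\in\cL$, all tests can be passed: take $a(g)=g$, fill in $\pk_0$ from a correct proof, and route these packets into sorted order.

Now let $\omega\notin\cL$, and suppose that a fraction $\beta$ of the tests fail. Every $s\in\Z_N$ is a sum of at most $n$ powers of two. By (i), the function $f(g)=a(g)-g\bmod N$ therefore satisfies $f(g+s)=f(g)$ for all but a fraction $n\beta$ of the sites. Averaging over $s$ shows that $f$ takes a single value on a fraction at least $1-n\beta$ of the sites. After translating the labeling, we may assume that this value is zero. Call a site \emph{good} if its test passes and $a(g)=g$, and \emph{bad} otherwise. The fraction of bad sites is $\beta'\le2n\beta$.

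For $1\le\ell\le n$ and a sign $\pm$, call $x$ \emph{$(\ell,\pm)$-blocked} if, for at least a quarter of the integers $u\in[0,2^\ell)$, the path
\[
x\pm(u\bmod2^i),\qquad i=0,\dots,n,
\]
taken modulo $N$, contains a bad site. For each fixed $u$ this happens for a fraction at most $(n+1)\beta'$ of the sites $x$. By Markov's inequality, at most $8n(n+1)\beta'N$ sites are blocked for some $\ell$ and sign.

Let $0\le x<y<N$ be unblocked, and choose $\ell$ with $2^{\ell-1}\le y-x<2^\ell$. There are more than $2^{\ell-1}$ ways to write $y-x=u+u'$ with integers $u,u'\ge0$. For one of them, the upward path from $x$ given by $u$ and the downward path from $y$ given by $u'$ both consist of good sites. These paths meet, and their nonzero steps are powers of two. So (iv) gives $\pk_{2n-1}(x)\preceq\pk_{2n-1}(y)$. It follows that a single proof $\Pi$ agrees with the final packets at all unblocked sites.

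By (iii), for each $j$ there is a permutation $\pi_j$ of the sites, preserving each pair $\{x,x\oplus2^{i_j}\}$, such that $\pk_j(\pi_j(x))=\pk_{j-1}(x)$ for all good $x$. Follow each site through $\pi_1,\dots,\pi_{2n-1}$. At most $2n\beta'N$ of these trajectories meet a bad site, and at most $8n(n+1)\beta'N$ end at a blocked one. For every other starting site $x$, the packet $\pk_0(x)$ agrees with $\Pi$. By (ii), the verifier rejects $\Pi$ for at most $(8n^2+10n+1)\beta'N\le38n^3\beta N$ strings $z$. This number is at least $N/(2q)$, so $\beta\ge1/(76qn^3)$.

Finally, the test is one Boolean circuit of polynomial size and fan-in two, the same for all $g$. It reads the labels at $g+s$ for $s\in\{0,\dots,q-1\}\cup\{\pm2^i:0\le i<n\}$. At each site, create a vertex for each label bit and each gate value, stored in the first coordinate of a letter. For each gate, create one more vertex holding its two inputs and its output. Join it to the three corresponding vertices by constraints that check agreement, correctness of the gate and, for the last gate, acceptance. This constraint graph is periodic and has polynomial size. Each failed test forces a violation among the edges created for its site, which proves the lemma.
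\end{proof}

To enlarge the gap we need periodic expanders. For a regular graph $G$, let $\lambda(G)$ be the norm of its random-walk matrix on the functions of mean zero. It is standard that, for a constant $d_0$ and every $M$, one can construct in time $\poly(M)$ a $d_0$-regular multigraph $\mathcal E_M$ on $M$ vertices with $\lambda(\mathcal E_M)\le1/10$ \cite[Chapter 21]{ab}. The next proof combines derandomized squaring \cite{rv} with the replacement product \cite{rvw}.

\begin{lemma}\label{lem:expander}
There is $M_0\le\poly(n)$ such that, for every $M\ge M_0$, one can construct in time $\poly(n,M)$ a periodic graph on $\Z_N\times\{1,\dots,M\}$ that is regular of constant degree, has a loop at each vertex, and has $\lambda\le1-1/500$.
\end{lemma}

\begin{proof}
The \emph{bias} of a list $(s_u)$ in $\Z_N$ is the maximum of $|E_u\chi(s_u)|$ over the nontrivial characters $\chi$, where $u$ is uniform. Each such $\chi$ takes the value $-1$ at some power of two. Hence the list $0,1,2,4,\dots,2^{n-1}$ has bias at most $1-2/(n+1)$.

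Given a list of length $M'$ and bias at most $b$, form the list of sums $s_u+s_v$ over the directed edges $(u,v)$ of $\mathcal E_{M'}$. Splitting $u\mapsto\chi(s_u)$ into its mean and a part of mean zero shows that the new bias is at most $b'=b^2+(1-b^2)/10$. While $b\ge1/2$, we have $1-b'\ge1.35(1-b)$. After $O(\log n)$ rounds we obtain a list of length $M_0\le\poly(n)$ and bias at most $1/2$. Repeating it $\lfloor M/M_0\rfloor$ times and padding with zeros gives a list $s_1,\dots,s_M$ of bias at most $3/4$.

We describe the graph by its random walk. From $(g,u)$, stay put with probability $1/2$, move $u$ along a random edge of $\mathcal E_M$ with probability $1/4$, and go to each of $(g\pm s_u,u)$ with probability $1/8$. The transition matrix $\mathsf A$ is positive semidefinite. For each character $\chi$, it preserves the space of functions $f(g,u)=\chi(g)h(u)$, and these spaces form an orthogonal decomposition. Take such an $f$ with mean zero and $\|h\|^2=E_u|h(u)|^2=1$. Write $h=\bar h+h'$, where $\bar h$ is the mean of $h$. Then
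\[
1-\langle\mathsf Af,f\rangle\ge\tfrac15\|h'\|^2+\tfrac14\|h\|_*^2,\qquad\text{where }\ \|h\|_*^2=E_u\big[(1-\mathrm{Re}\,\chi(s_u))|h(u)|^2\big].
\]
If $\|h'\|\ge1/10$, the first term is at least $1/500$. Otherwise $|\bar h|\ge0.99$, so $\chi$ is nontrivial. The triangle inequality then gives $\|h\|_*\ge|\bar h|/2-\sqrt2\,\|h'\|>1/3$, and the second term is at least $1/36$.
\end{proof}

Repeating all edge types equally often does not change $\unsat$. We may therefore assume, whenever needed, that a periodic constraint graph has size at least $M_0$. If any repetition is required, the resulting size is at most $2M_0$.

\begin{lemma}\label{lem:dinur}
Lemma \ref{lem:start} holds with a fixed finite alphabet and with an absolute constant $\gamma>0$ in place of $1/\poly(m)$.
\end{lemma}

\begin{proof}
We use three operations on arbitrary constraint graphs. Their guarantees are proved in the preprocessing, amplification and composition steps of Dinur \cite{dinur}. Each operation preserves satisfiability and multiplies the number of edges by at most a constant, which may depend on the parameter $\tau$ below.
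\begin{enumerate}
\item \emph{Preprocessing.} Replace each vertex of degree $j$ by $j$ copies, one for each incident edge end, joined by $\mathcal E_j$ with equality constraints. Then superimpose any constant-degree expander with loops on the whole vertex set, with trivial constraints. The result is regular of constant degree, has loops, and has $\lambda$ bounded away from $1$. The value of $\unsat$ drops by at most a constant factor.
\item \emph{Powering.} For an even constant $\tau$, let each vertex hold an assignment to its ball of radius $\tau/2$. For each walk of length $\tau$, add an edge between its ends. This edge checks that the two assignments agree and satisfy the old constraints between the two balls. The new value of $\unsat$ is at least $\beta_0\sqrt\tau\min\{\unsat,1/\tau\}$, where $\beta_0>0$ does not depend on $\tau$.
\item \emph{Alphabet reduction.} Replace each vertex by a constant number of vertices that hold an encoding of its letter. Replace each edge by a constant-size constraint graph, determined by its constraint, on the new vertices of its two ends and some private vertices. The alphabet becomes a fixed $\Sigma_0$, and $\unsat$ drops by at most a constant factor independent of $\tau$.
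\end{enumerate}
By adding unusable letters, we may assume that the initial alphabet is also $\Sigma_0$. For a large enough $\tau$, a round of the three operations raises $\unsat$ to at least $\min\{2\,\unsat,\gamma\}$, for a constant $\gamma>0$.

In the first operation, we take the superimposed expander from Lemma \ref{lem:expander}. This is possible because the number of vertex types after copying is twice the size. Every other step applies a fixed rule to a vertex, an edge or a ball of constant radius. The only arbitrary choices are the orderings of the edge ends at a vertex and of the vertices in a ball. We make these choices at the vertices $(0,v)$ and translate them. This is consistent because no nonzero translation fixes a vertex.

The output of a round is then periodic with the same $N$. Its description is computed in time polynomial in $n$ and the size, by processing one vertex or edge of each type. Each round multiplies the size by at most a constant, and $O(\log m)$ rounds suffice.
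\end{proof}

Next we pass to independent sets, using the conflict graph of \cite{fglss} and the expander walks of \cite{afwz}. We add a copying step that removes the edges between vertices of the same type, as the Sidon construction will require. Let $\alpha(G)$ denote the independence number of $G$.

\begin{lemma}\label{lem:indep}
Given $\omega$ and a positive integer $\Gamma$, one can compute in time $\poly(m,\Gamma)$ a periodic graph $G$ on $\Z_N\times V$, an integer $J\le\poly(m,\Gamma)$ and a map $\iota:V\to\{0,\dots,J-1\}$ such that:
\begin{enumerate}
\item[(a)] No edge joins two vertices of the same type.
\item[(b)] If $\omega\in\cL$, some independent set contains, for each $g\in\Z_N$ and $0\le i<J$, exactly one vertex $(g,v)$ with $\iota(v)=i$.
\item[(c)] If $\omega\notin\cL$, then $\alpha(G)+N\le NJ/(4\Gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The constraints from Lemma \ref{lem:dinur} are indexed by $\Z_N\times\{1,\dots,M\}$, where $M\ge M_0$ is the size. Place the expander of Lemma \ref{lem:expander} on this index set. A random walk with a uniform start and $\ell$ steps stays in a set of density at most $1-\gamma$ with probability at most $(1-\gamma(1-\lambda))^\ell$ \cite{afwz}. Choose $\ell=O(\log(2\Gamma))$ so that this is at most $1/(8\Gamma)$. Up to translation there are $J_0=M2^{O(\ell)}$ walks, and in total there are $NJ_0$.

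A vertex of the graph $G_0$ is a walk together with an assignment to the ends of the constraints it visits, satisfying all those constraints. Two vertices are adjacent if their assignments conflict. This graph is periodic, with first coordinate given by the start of the walk. Its set $V_0$ of types has at most $J_0|\Sigma_0|^{2\ell+2}$ elements. Two types can conflict for at most $(2\ell+2)^2$ relative shifts, so the edge types can be listed in polynomial time.

If $\omega\in\cL$, a satisfying assignment gives an independent set with one vertex for each walk. Conversely, an independent set has at most one vertex for each walk, and its assignments extend to a global assignment. Hence $\alpha(G_0)\le NJ_0/(8\Gamma)$ if $\omega\notin\cL$.

To form $G$, make $\kappa=8\Gamma(|V_0|+1)$ numbered copies of each vertex. Join two copies if their originals are adjacent and their numbers differ. This gives (a). Let $\iota$ record the walk up to translation and the number of the copy, so that $J=\kappa J_0$. Taking all copies of the independent set above gives (b).

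For (c), consider an independent set of $G$. The vertices of $G_0$ that have at least two copies in it are independent in $G_0$. Therefore
\[
\alpha(G)+N\le\kappa\,\alpha(G_0)+N|V_0|+N\le\frac{NJ}{8\Gamma}+\frac{N\kappa}{8\Gamma}\le\frac{NJ}{4\Gamma}.\qedhere
\]
\end{proof}

We must now erase the vertex types, since the noise sees only differences. As in \cite{ols}, a set $\cX$ is a \emph{Sidon set of order three} if a sum of three of its elements, with repetitions allowed, determines the summands up to order. The same is then true of sums of two elements. The next lemma shows that the differences of such a set are enough to force its shape.

\begin{lemma}\label{lem:sidon}
Let $\cX\subseteq\Z_P$ be a Sidon set of order three. Suppose $\cY\subseteq\Z_P$ has at least three elements and all its nonzero differences lie in $\cX-\cX$. Then there is exactly one pair $(h,\varepsilon)\in\Z_P\times\{\pm1\}$ with $\cY\subseteq h+\varepsilon\cX$. We call it the frame of $\cY$.
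\end{lemma}

\begin{proof}
Translate $\cY$ so that it contains $0$. Each nonzero element is then $a-b$ for a unique pair of distinct $a,b\in\cX$. For two such elements $a-b\ne a'-b'$, there are $x,x'\in\cX$ with
\[
a+b'+x'=b+a'+x .
\]
If $a\ne a'$ and $b\ne b'$, the left side has two summands outside $\{b,a'\}$, whereas the right side has at most one. This is impossible, so any two of the pairs share their first or their second entry.

If two of the pairs are $(a,b)$ and $(a,b')$ with $b\ne b'$, every other pair must also begin with $a$, and $\cY\subseteq a-\cX$. Otherwise all pairs end with the same $b$, and $\cY\subseteq-b+\cX$.

For uniqueness, note that two distinct translates of $\cX$, or of $-\cX$, share at most one point. A translate of $\cX$ and a translate of $-\cX$ share at most two.
\end{proof}

\begin{lemma}\label{lem:gap}
Given $\omega$ and a positive integer $\Gamma$, one can compute in time $\poly(m,\Gamma)$ a difference system with this $\Gamma$, with $Q\ge2^m$ and with $\Delta\le\poly(m,\Gamma)$, which is dense if $\omega\in\cL$ and sparse otherwise.
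\end{lemma}

\begin{proof}
Take $G,J,\iota$ from Lemma \ref{lem:indep} and write $V=\{1,\dots,\nu\}$. With $b=3\nu^2+1$, put
\[
y_v=v+bv^2+b^2v^3,\qquad H=3(\nu+b\nu^2+b^2\nu^3)+1 .
\]
A sum of three numbers $y_v$ is less than $H$. It determines the first three power sums of the indices, and hence the indices up to order. Set
\[
P=JH,\qquad Q=NP,\qquad\Delta=2H,\qquad x_v=\iota(v)H+y_v\in[0,P).
\]
Reducing modulo $H$ shows that the $x_v$ are distinct and form a Sidon set $\cX$ of order three in $\Z_P$.

Let $\mathcal O\subseteq\Z_N$ consist of $0$ and all $g-g'$ for which some $(g,v)$ and $(g',v')$ are adjacent. Define $D=D_1\cup D_2\subseteq\Z_Q$ by
\begin{align*}
D_1&=\{(g-g')P+x_v-x_{v'}:\ (g,v)\text{ and }(g',v')\text{ are adjacent}\},\\
D_2&=\{sP+u:\ s\in\mathcal O,\ |u|<2P,\ (u\bmod P)\notin(\cX-\cX)\cup\{0\}\}.
\end{align*}
Then $D=-D$, and $0\notin D$ by Lemma \ref{lem:indep}(a). Since $P\le\poly(m,\Gamma)$, the set $D$ can be listed in the stated time.

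Suppose $\omega\in\cL$. Let $I$ be the independent set of Lemma \ref{lem:indep}(b), and put
\[
A=\{gP+x_v:\ g\in\Z,\ (g\bmod N,v)\in I\}.
\]
This set meets every interval $[iH,(i+1)H)$, and so it meets any $\Delta$ consecutive integers. Its differences lie in $\cX-\cX$ modulo $P$, so it avoids $D_2$. Suppose that the difference of its elements $g_1P+x_{v_1}$ and $g_2P+x_{v_2}$ is congruent to an element $(g-g')P+x_v-x_{v'}$ of $D_1$. Since $v\ne v'$, the Sidon property gives $v_1=v$ and $v_2=v'$. Then $g_1-g_2\equiv g-g'\pmod N$, and by periodicity $I$ contains an edge. This contradiction shows that the system is dense.

Suppose $\omega\notin\cL$, and let $A\subseteq\Z_Q$ avoid $D$. Cut it into blocks $A_j=A\cap[jP,(j+1)P)$, $j\in\Z_N$. Call $A_j$ and $A_{j'}$ \emph{linked} if $j-j'\in\mathcal O+\{-1,0,1\}$. In particular, each block is linked to itself. A difference of points from linked blocks has the form $sP+u$ with $s\in\mathcal O$ and $|u|<2P$. As $A$ avoids $D_2$, such a difference lies in $(\cX-\cX)\cup\{0\}$ modulo $P$.

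Call a block \emph{rich} if it has at least three points. By Lemma \ref{lem:sidon}, the residues modulo $P$ of a rich block have a unique frame. Applying the lemma to the union of their residues shows that two linked rich blocks have the same frame.

Let $A^+$ be the union of the rich blocks whose frames have sign $+1$. If $a\in A_j$ and this block has frame $(h,+1)$ with $0\le h<P$, then $a=h+gP+x_v$ for a unique vertex $(g,v)$. Moreover $g\in\{j-1,j\}$, because $0\le h+x_v<2P$. This defines a map from $A^+$ to the vertices of $G$.

Suppose that $a$ and $a'$ are mapped to equal or adjacent vertices $(g,v)$ and $(g',v')$. Then $g-g'\in\mathcal O$, so their blocks are linked and have the same $h$. Consequently
\[
a-a'=(g-g')P+x_v-x_{v'} .
\]
If the vertices are equal, then $a=a'$. If they are adjacent, then $a-a'\in D_1$, which is excluded. So the map is injective and its image is independent, which gives $|A^+|\le\alpha(G)$.

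The reflection $a\mapsto Q-1-a$ permutes the intervals $[jP,(j+1)P)$, preserves avoidance of $D$, and reverses the signs of frames. Thus the other rich blocks also contain at most $\alpha(G)$ points in total. We conclude that
\[
|A|\le2\alpha(G)+2N\le\frac{NJ}{2\Gamma}=\frac{Q}{\Gamma\Delta}.\qedhere
\]
\end{proof}

All the pieces of the main theorem are now in place.

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Let $\cL$ be NEXP-complete. It suffices to treat inputs whose length $m$ is large. Apply Lemma \ref{lem:gap} with $\Gamma=1000m$, and then Definition \ref{def:reduc} with $t=\lceil\log_2Q\rceil\ge m$. The numbers $t,k,r,\Lambda,|F|$ are at most $\poly(m)$.

For (a) let $K=4^m$, and for (b) let $K$ be the fixed integer. Give each nonzero point of $F$ the probability $\rho=20k^2/(KQ^2)$, and put the remaining probability at $0$. Since $|F|\rho\to0$, this is a distribution satisfying (\ref{eq:A1}). Condition (\ref{eq:A2}) holds because $S\in F$ always and $K\sigma^2\le2^{O(t)}$. Lemmas \ref{lem:yes} and \ref{lem:no} give
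\begin{equation}\label{eq:gap}
\Phi^*\le\phi\ \text{ if }\omega\in\cL,\qquad\Phi^*\ge5m^2\phi\ \text{ if }\omega\notin\cL .
\end{equation}
Since $2\sigma=\Lambda kQ$, we also have
\[
E[S^2]\le4\sigma^2|F|\rho\le\frac{\poly(m)}{K},\qquad E|S|\le2\sigma|F|\rho\le\frac{\poly(m)}{Q}.
\]
So $E[S^2]\le2^{-m/2}$ in case (a), and $E|S|\le2^{-m/2}$ in case (b). The instance is computed in polynomial time and has $m\le L\le\poly(m)$. Choosing $c$ so that $L^c\le m/2$ for large $m$ proves the hardness claims.

For the running time, apply the same reduction to a language in EXP that cannot be decided in time $O(2^m)$. Decrease $c$, if necessary, so that $L^c\le m/2$ for this reduction too. By (\ref{eq:gap}), an approximation algorithm that takes at most $2^{L^c}$ steps on all but finitely many instances would decide this language in time $2^{m/2}\poly(m)$, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:fixed}}\label{sec:fixed}

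We stack infinitely many of the sets $F$ in one distribution, at rapidly growing scales and with rapidly shrinking probabilities. The parameters $\sigma$ and $K$ select one level. The lower levels are absorbed by the interval of small outliers at that level, and the higher levels are too rare to matter.

This arrangement has room for only one input of each length. That is enough because Lemma \ref{lem:gap} applies to exponential-time languages, and there is a \emph{unary} language $\cL\in\mathrm{EXP}$ that cannot be decided in time $O(2^m)$. The usual diagonalization provides one. On input $1^m$, decode $m$ as a pair $(i,j)$, run a universal simulation of the $i$th machine on $1^m$ for $8^m$ steps, and accept unless it accepts.

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
For each $m$, apply Lemma \ref{lem:gap} to this language with $\omega=1^m$ and $\Gamma=1000m$. We mark the objects of Definition \ref{def:reduc} with a subscript $m$. The numbers $Q_m,k_m,r_m$ do not depend on $t$, and there is an integer $a\ge1$ such that $Q_m$, $k_m$ and $r_m+1$ are at most $2^{m^a}$ for $m\ge2$. Choose
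\[
t_m=2^{m^{a+2}},\qquad\rho_m=2^{-m^{a+4}},\qquad K_m=20k_m^2/\rho_m .
\]
For large $m$ we have $2\sigma_m=10t_m(r_m+1)k_mQ_m\le t_{m+1}$, and hence
\begin{equation}\label{eq:nested}
F_m\subseteq\{-t_{m+1},\dots,t_{m+1}\}\subseteq F_{m+1}.
\end{equation}
Fix a large $m_0$. For each integer $s\ne0$, let $\Pr(S=s)=\rho_j$, where $j\ge m_0$ is least with $s\in F_j$. Put the remaining probability at $0$. By (\ref{eq:nested}), for every $p\ge0$,
\[
\sum_{s\ne0}|s|^p\Pr(S=s)\le\sum_{j\ge m_0}2\rho_j\,t_{j+1}^{\,p+1}.
\]
This series converges, and its sum tends to zero as $m_0\to\infty$. For large $m_0$ we therefore have a probability distribution with all moments finite, $E[S^2]\le\eta$ and $\Pr(S=0)\ge1/2$.

Membership in $F_j$ can be tested in time polynomial in $j$ and the length of $s$, and $s\in F_j$ as soon as $t_j\ge|s|$. So $\Pr(S=s)$ is computable exactly in polynomial time for $s\ne0$. For $s=0$, we use $|F_j|=4w_j+1+r_j$ to add up the masses of the first $O(p)$ levels, which gives accuracy $2^{-p}$. This proves (a).

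We next check that $(K_m,S)$ is admissible at level $m$ for all large $m$. Every point of $F_m$ has probability at least $\rho_m$, which gives (\ref{eq:A1}). For $j>m$ we have $j^{a+4}-m^{a+4}\ge j^{a+3}+m^{a+3}$, so for large $m$,
\[
E[S^2;S\notin F_m]\le\sum_{j>m}2\rho_jt_{j+1}^3\le\rho_m2^{-m^{a+3}}\sum_{j>m}2t_{j+1}^3\,2^{-j^{a+3}}\le\rho_m2^{-m^{a+3}}.
\]
The left side of (\ref{eq:A2}) is thus at most
\[
K_m\sigma_m^2e^{-t_m^2/4}+20k_m^2\sigma_m^2\,2^{-m^{a+3}}.
\]
Both terms tend to zero, since $K_m\le2^{O(m^{a+4})}$ and $k_m\sigma_m\le2^{O(m^{a+2})}$.

Lemmas \ref{lem:yes} and \ref{lem:no} now show that (\ref{eq:gap}) holds for $\Phi^*(\sigma_m,K_m,S)$ and $\phi_m$. The integers $\sigma_m,K_m,\phi_m$ can be computed in time $\poly(m)$, as this does not require listing $F_m$. The pair $(\sigma_m,K_m)$ has length $L$ with $m\le L\le\poly(m)$. Choose $c$ so that $L^c\le m/2$ for large $m$; this choice does not depend on $\eta$. An algorithm violating (b) would decide $\cL$ in time $2^{m/2}\poly(m)$, contrary to the choice of $\cL$.
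\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

For the first part, we choose a quantization step whose nonzero multiples stay away from all differences of outliers.

\begin{proof}[Proof of Theorem \ref{thm:upper}(a)]
Let $F$ consist of $0$ and the support of $S$. Then $|F|\le L+1$, and both $K$ and the magnitudes of the elements of $F$ are at most $2^L$. Choose a positive integer $t=O(\sqrt L)$ with $200K4^Le^{-t^2/4}\le1$. Let $U$ be the product of the nonzero integers of the form $f-f'+u$, where $f,f'\in F$ and $|u|<2t$. This product has $O(tL^3)$ bits.

Let $q$ be the least positive integer that does not divide $U$. Chebyshev's estimate $\log\mathrm{lcm}(1,\dots,j)=\Omega(j)$ gives $q=O(L^{7/2})$, so $q$ can be found in polynomial time. No nonzero multiple of $q$ has the form $f-f'+u$. Hence Lemma \ref{lem:decode} applies with $\mathcal C=q\Z$ and $B=2^L$, and the resulting strategy costs at most $q^2/4+1=O(L^7)$.

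It remains to show that $\Phi^*\ge1/128$. We claim that $\psi(x)+\psi(x+2)\ge1/16$ for every strategy and every $x$. This is clear if $T$ moves $x$ or $x+2$ by more than $1/2$. Otherwise $1\le T(x+2)-T(x)\le3$, and the claim follows from Lemma \ref{lem:two}(a) and $K\ge1$. Writing $p_{X_0}$ for the density of $X_0$ and using $\sigma\ge1$, we obtain
\[
2\Phi(T,\delta)\ge\frac1{16}\int\min\{p_{X_0}(x),p_{X_0}(x+2)\}\,dx=\frac{\Pr(|W|\ge1/\sigma)}{16}\ge\frac1{64}.\qedhere
\]
\end{proof}

For the second part, we show that tables of exponential size suffice. The qualitative fact that quantized strategies approach the optimum in Witsenhausen's problem appears in \cite{syl}.

\begin{proof}[Proof of Theorem \ref{thm:upper}(b)]
Let $\epsilon=(\phi'-\phi)/3$. The strategy $T=\delta=0$ costs $\sigma^2$, so there is a strategy of cost at most $\min\{\sigma^2,\Phi^*+\epsilon\}$. It has $E[T(X_0)^2]\le4\sigma^2$, and hence some $v_0$ satisfies $v_0^2+KR(v_0)\le5\sigma^2$.

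Take an integer $B\ge3\sigma$, and redefine $T(x)=v_0$ wherever $|T(x)|>B$. This affects an event of probability at most $4\sigma^2/B^2$, on which now $\psi(x)\le2x^2+10\sigma^2$. By the Cauchy--Schwarz inequality, the cost rises by at most $25\sigma^3/B$. Clipping $\delta$ to $[-B,B]$ then cannot increase the cost. From now on the squared final state is at most $4B^2$.

Let $1/h$ and $B'$ be positive integers, and cut $\R$ into the cells $[jh,(j+1)h)$. We make three further changes.
\begin{enumerate}
\item Round the values of both maps to multiples of $h$.
\item Make each map constant on each cell, by evaluating it at a random point of that cell. For $T$ use the conditional law of $X_0$, and for $\delta$ use the uniform law, with all choices independent.
\item Set both maps to zero outside $[-B',B')$.
\end{enumerate}
Averaged over the random points, the second change preserves the law of $T(X_0)$, and it moves the argument of $T$ by at most $h$. Also $\int|p_Z'|\le E|W|\le1$, so shifting a translate of $p_Z$ by at most $h$, or averaging it over cells, changes it by at most $h$ in $L^1$. The first two changes therefore raise the expected cost by $O(KB^2h)$. By Markov's inequality, the third raises it by $O(KB^2(B+E|Z|)/B')$. Some choice of the random points does no worse than the expectation.

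We can choose $B$, and then $1/h$ and $B'$, at most exponentially large in a polynomial of the input length, so that the total increase is at most $\epsilon$. Thus some pair of step functions of this form has cost at most $\Phi^*+2\epsilon$.

A nondeterministic machine guesses the two tables of values. Their cost is a sum of exponentially many products of Gaussian integrals of quadratic polynomials over intervals, so it can be computed to within $\epsilon/3$ in exponential time. The machine accepts if the result is at most $\phi+5\epsilon/2$. It has an accepting run if $\Phi^*\le\phi$, and none if $\Phi^*\ge\phi'$.
\end{proof}

\end{document}
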